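# A SHORT PROOF OF RUST'S THEOREM ON DISCRETE CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

Structural estimation treats observed choices as the solution of a stochastic control problem and tries to recover the objective function behind them. This requires a usable formula for the probability of each choice. When the alternatives are finite in number, the standard formula is that of Rust (1985, 1988). Choice probabilities are those of a static random utility model whose utilities have been corrected by an expected value function, and this function is the fixed point of a contraction on the observed variables alone.

Bus engine replacement shows where the difficulty lies. The statistician sees mileage and the replacement decision, while the manager also sees a cost shock for each option. If the shocks are normal or extreme value, the manager's rewards and value function are unbounded, so the elementary theory of discounted dynamic programming does not apply. That Rust's operator is a contraction is easy to see. The work is to show that its fixed point describes what the manager does.

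In this paper we do that work by regrouping one series. We prove the main theorem of Rust (1985), his Theorem 3, under his assumptions, using only Banach's fixed point theorem and the standard rules of integration. His two continuity hypotheses turn out to be unnecessary. The conclusion holds for every optimal policy, including randomized and history dependent ones.

A review of the existing proofs will show what is saved. Rust takes Bellman's equation and the existence of an optimal policy from a theorem of Bhattacharya and Majumdar (1984). He then bounds the expected value function in a separate lemma, and quotes McFadden (1981) for the derivative formula of Williams (1977) and Daly and Zachary (1978). Short treatments of the logit case, such as Kang (2026), begin from Bellman's equation. Peng, Stachurski and Yeh (2026) handle i.i.d. unbounded shocks through an abstract theory that gives each stationary policy its own operator and fixed point. The closest work is Ma, Stachurski and Toda (2022), from whom we take the plan of constructing the fixed point first and verifying it afterwards. They iterate a Bellman inequality, and they use a weighted norm when rewards are unbounded above, as they are here.

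Our proof needs no prior Bellman equation, bound on the value function, policy operator, weight function or limit over finite horizons. Its ingredients are classical. The regrouping is a form of the usual verification argument, and the same cancellation underlies reward shaping (Ng, Harada and Russell (1999); Wiewiora, Cottrell and Elkan (2003)). Our contribution is to show that nothing more is required for the full theorem.

Section 2 contains the whole proof. The later sections are included because Rust also calls a second result, on asymptotic normality, his main one (it is displayed as Theorem 11). That result is false under the assumptions printed in the 1985 paper, as the Appendix shows, so we prove it only under amended assumptions. Section 3 gives the likelihood, section 4 expands the expected value function without the implicit function theorem, and section 5 obtains the normal limit. All references to Rust's numbering are to the 1985 paper.

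## 2. Solution of the Control Problem

We fix the parameter $\theta=(\beta,\theta_1,\theta_2,\theta_3)$ and omit it from the notation in this section.

| Symbol | Meaning |
|---|---|
| $x\in\Delta$ | Observed state. $\Delta$ is a Borel subset of a complete separable metric space. |
| $C(x)$ | Nonempty choice set, with measurable graph $\Gamma=\{(x,i):i\in C(x)\}$. |
| $\epsilon=\{\epsilon(i):i\in C(x)\}$ | Shocks, seen only by the agent. |
| $u(x,i)+\epsilon(i)$ | Reward from alternative $i$. The function $u$ depends on $\theta_1$. |
| $Eh(x,\epsilon,i)$ | Expectation of $h$ at the next state, given state $(x,\epsilon)$ and choice $i$. |
| $B$ | Banach space of bounded measurable functions on $\Gamma$, with the supremum norm. |

A *policy* selects $i_t\in C(x_t)$ measurably from the history, possibly at random. The *value function* is

$$(1)\qquad V(x_0,\epsilon_0)=\sup_{\text{policies}}\ \mathbb E\sum_{t\ge0}\beta^t\,[u(x_t,i_t)+\epsilon_t(i_t)].$$

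Rust's assumptions are the following.

(A1) The transition law is a stochastic kernel with a density relative to $\mu\times\lambda$, where $\mu$ is a measure on $\Delta$ and $\lambda$ is Lebesgue measure.

(A2) $0<\beta<1$.

(A3) $C(x)\subseteq\{1,\dots,N\}$.

(A4) $u$ is upper semicontinuous in $x$, and $R=\sum_{t\ge0}\beta^t\rho_t$ is finite everywhere, where
$$\rho_0(x,\epsilon)=\max_{i\in C(x)}|u(x,i)+\epsilon(i)|,\qquad \rho_{t+1}(x,\epsilon)=\max_{i\in C(x)}E\rho_t(x,\epsilon,i).$$

(A5) $Eh$ is continuous in $(x,\epsilon)$ whenever $h$ is measurable and $|h|\le R+1$.

(A6) Given $(x,\epsilon,i)$, the next state $(y,\eta)$ has density $p(y|x,i)\,q(\eta|y)$. Here $q$ depends on $\theta_2$ and $p$ on $\theta_3$.

By (A6) we may write $Eh(x,i)$ for $Eh(x,\epsilon,i)$. For a vector $r(x)=\{r(x,i):i\in C(x)\}$, the *social surplus* is

$$(2)\qquad G(r(x)|x)=\int\max_{i\in C(x)}[r(x,i)+\epsilon(i)]\;q(d\epsilon|x).$$

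We write $G_i$ for its partial derivative in $r(x,i)$. Statements about $G_i$ refer to states at which $G$ is finite.

(A7) $u\in B$, and for every $r\in B$ the function $(x,i)\mapsto\int G(r(y)|y)\,p(dy|x,i)$ is in $B$.

The role of (A4) is to make (1) well defined. Under any policy, conditioning backwards $t$ times gives $\mathbb E\rho_0(x_t,\epsilon_t)\le\rho_t(x_0,\epsilon_0)$. Hence

$$(3)\qquad \mathbb E\sum_{t\ge0}\beta^t\rho_0(x_t,\epsilon_t)<\infty .$$

**Theorem 1** (Rust's Theorem 3). *Under (A1),...,(A7), the operator*

$$(4)\qquad T(g)(x,i)=\int G\big(u(y)+\beta g(y)\,\big|\,y\big)\,p(dy|x,i)$$

*is a contraction on $B$, and $EV$ belongs to $B$ and is its unique fixed point. A stationary optimal policy exists. An optimizing agent in observed state $x$ chooses $i$ with probability*

$$(5)\qquad P(i|x)=G_i(r(x)|x),\qquad\text{where } r=u+\beta EV.$$

**Proof** By (A7), $T$ maps $B$ into $B$. Since $|\max_i a_i-\max_i b_i|\le\max_i|a_i-b_i|$, we have $\|Tg-Th\|\le\beta\|g-h\|$. Let $g$ be the unique fixed point of $T$, and put

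$$r=u+\beta g,\qquad v(x,\epsilon)=\max_{i\in C(x)}[r(x,i)+\epsilon(i)].$$

Then $|v|\le\rho_0+\|g\|$, and the equation $Tg=g$ says that $Ev=g$.

Fix an initial state and a policy. Write $v_t=v(x_t,\epsilon_t)$ and $g_t=g(x_t,i_t)$. By the definition of $v$,

$$(6)\qquad \sum_{t\ge0}\beta^t[u(x_t,i_t)+\epsilon_t(i_t)]\ \le\ \sum_{t\ge0}\beta^t(v_t-\beta g_t)\ =\ v_0+\sum_{t\ge0}\beta^{t+1}(v_{t+1}-g_t),$$

with equality exactly when every $i_t$ attains the maximum defining $v_t$. By (3), the series $\sum\beta^tv_t$ and $\sum\beta^tg_t$ converge absolutely, almost surely and in $L^1$. This justifies the regrouping and allows termwise expectation. Every term of the last series has mean zero, because $Ev=g$.

So no policy earns more than $v_0$, and a policy earns $v_0$ if and only if, with probability one, it always maximizes $r(x_t,i)+\epsilon_t(i)$. Choosing the lowest numbered maximizer is a measurable stationary policy of this kind. Hence $V=v$ and $EV=g$.

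Finally, fix $x$. Since $q(\cdot|x)$ is a density, the maximizer is unique for almost every $\epsilon$. For such $\epsilon$, the derivative of $\max_j[r(x,j)+\epsilon(j)]$ in $r(x,i)$ is $1$ if $i$ is chosen and $0$ otherwise. The difference quotients lie in $[0,1]$, so we may differentiate (2) under the integral sign. This gives (5).

Q.E.D.

Neither (A5) nor the semicontinuity in (A4) was used. Rust takes the supremum in (1) over nonrandomized Markov policies. This gives the same $V$, since the optimal policy found above is one of them.

The proof does not need the expected values of individual policies to lie in $B$, and under (A1),...,(A7) they need not. For example, let $x\in\{1,2,\dots\}$ never change, let $u=0$, and let $\epsilon(1),\epsilon(2)$ be independent unit variance normals with means $0$ and $-x$. All the assumptions hold, but always choosing alternative 2 has expected value $-x/(1-\beta)$. An argument based on policy operators acting on $B$ would not cover this case.

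## 3. Derivation of the Likelihood Functions

We now restore $\theta$. Let $z=(x_0,i_0,\dots,x_n,i_n)$ be the record of one agent. By (A6), given everything up to time $t-1$, the state $x_t$ is drawn from $p$ and then $\epsilon_t$ is drawn from $q(\cdot|x_t)$. By Theorem 1, $i_t$ then has law $P(\cdot|x_t,\theta)$. The log likelihood conditional on $(x_0,i_0)$ is therefore $\ell^f=\ell^1+\ell^2$, where

$$(7)\qquad \ell^1(z,\theta)=\sum_{t=1}^n\log p(x_t|x_{t-1},i_{t-1},\theta_3),\qquad \ell^2(z,\theta)=\sum_{t=1}^n\log P(i_t|x_t,\theta).$$

Let $\ell$ be any one of $\ell^f,\ell^1,\ell^2$. We observe $L$ i.i.d. records and denote sample averages by a bar. The estimator $\hat\theta$ is a measurable maximizer of $\bar\ell$ over a compact set $\Theta$ with the true value $\theta^*$ in its interior. When $\ell=\ell^1$, only $\theta_3$ is estimated, and all vectors and matrices refer to that block.

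## 4. Expansion of the Expected Value Function

Suppose (A1),...,(A7) hold throughout $\Theta$. For $r\in B$ put

$$F(\theta,r)(x,i)=u(x,i,\theta_1)+\beta\int G(r(y)|y,\theta_2)\,p(dy|x,i,\theta_3).$$

The map $F(\theta,\cdot)$ has Lipschitz constant $\beta$, and by Theorem 1 it fixes $r_\theta=u+\beta EV_\theta$. The triangle inequality gives the standard error bound

$$(8)\qquad \|r_\theta-a\|\le\|F(\theta,a)-a\|/(1-\beta),\qquad a\in B.$$

Rust, and later Norets (2010), differentiate the fixed point by the implicit function theorem. We need only a quadratic approximation at $\theta^*$, which can be constructed directly and checked by (8). Related direct treatments of fixed points are given by Glöckner (2005) and Sedro (2017).

(B1) $F(\cdot,r)$ is continuous on $\Theta$ for each $r\in B$. For each finite dimensional subspace $M\subseteq B$, the map $F:\operatorname{int}\Theta\times M\to B$ is twice continuously differentiable.

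This replaces Rust's (A8),...,(A21). It includes the mixed derivatives involving $\theta_3$, which his Appendix 1 uses but his assumptions do not list.

**Theorem 2** *Under (B1), $r_\theta$ is continuous in $\theta$, and there is a polynomial $a$ of degree at most two, with coefficients in $B$, such that $\|r_{\theta^*+h}-a(h)\|=o(|h|^2)$.*

**Proof** Continuity at $\theta'$ follows from (8) with $a=r_{\theta'}$.

Let $Kc$ be the derivative of $F(\theta^*,\cdot)$ at $r_{\theta^*}$ in the direction $c$. By (B1), $K$ is linear. Its norm is at most $\beta^*<1$, so $I-K$ is invertible.

For a polynomial $a$ with $a(0)=r_{\theta^*}$, call $F(\theta^*+h,a(h))-a(h)$ its *residual*. The residual is twice continuously differentiable near $h=0$, since the coefficients of $a$ span a finite dimensional space. The constant polynomial has residual $o(1)$.

Suppose $a$ has residual $o(|h|^{k-1})$, where $k$ is 1 or 2. By Taylor's theorem the residual is $b(h)+o(|h|^k)$, with $b$ a homogeneous polynomial of degree $k$. Add $c(h)=(I-K)^{-1}b(h)$ to $a$. By (B1), applied to the span of the coefficients of $a$ and $c$, the residual becomes

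$$b(h)+Kc(h)-c(h)+o(|h|^k)=o(|h|^k).$$

Two such steps give residual $o(|h|^2)$, and (8) completes the proof.

Q.E.D.

## 5. Asymptotic Distribution of the Estimators

(B2) For almost every record, the terms $\log G_{i_t}(r|x_t,\theta_2)$ and $\log p(x_t|x_{t-1},i_{t-1},\theta_3)$ are continuous in $(r,\theta)$, and twice continuously differentiable for $\theta\in\operatorname{int}\Theta$.

By (5), (B2) and Theorem 2, $\ell(z,\cdot)$ is continuous and

$$(9)\qquad \ell(z,\theta^*+h)=\ell(z,\theta^*)+s(z)'h+\tfrac12h'H(z)h+|h|^2e(z,h),$$

where $H(z)$ is symmetric, $e(z,\cdot)$ is continuous on $\Theta-\theta^*$, and $e(z,0)=0$. Thus $s(z)$ is the score, and $H(z)$ is the hessian whenever the latter exists.

(B3) There is an integrable $m(z)$ such that, throughout $\Theta$,
$$|\ell|\le m,\qquad |s|^2\le m,\qquad |\ell(z,\theta^*+h)-\ell(z,\theta^*)-s(z)'h|\le m(z)|h|^2.$$

(B4) $\mathbb E\,\ell(z,\theta)$ has a unique maximum at $\theta^*$, and $H=\mathbb E\,H(z)$ is nonsingular.

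Assumption (B3) is the essential amendment. It follows from the domination conditions of White (1982), whose theorems Rust applies. Rust's (A23) and (A26), however, ask only for finite expectations at each $\theta$ separately.

**Theorem 3** *Under (B1),...,(B4), $\hat\theta\to\theta^*$ almost surely, and*
$$\sqrt L\,(\hat\theta-\theta^*)\xrightarrow{D}N(0,H^{-1}AH^{-1}),\qquad A=\mathbb E\,ss'.$$

**Proof** We use the uniform strong law (Jennrich (1969), Theorem 2). It states that if $\varphi(z,h)$ is measurable in $z$, continuous in $h$ on a compact Euclidean set, and dominated by an integrable function of $z$, then $\bar\varphi\to\mathbb E\varphi$ uniformly, almost surely. The limit is continuous by dominated convergence.

Applied to $\ell$, this law and (B4) give $\hat h=\hat\theta-\theta^*\to0$. By (B3), $\|H(z)\|\le2m$ and $|e|\le2m$, so the law applies to $e$ as well. Taking expectations in (9), the maximum at $\theta^*$ forces $\mathbb Es=0$ and makes the nonsingular matrix $H$ negative definite.

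Put $\tilde h=-H^{-1}\bar s$. It tends to zero almost surely, so $\theta^*+\tilde h$ eventually lies in $\Theta$. Average (9) and complete the square. Almost surely, for both $h=\hat h$ and $h=\tilde h$,

$$\bar\ell(\theta^*+h)-\bar\ell(\theta^*)=\tfrac12(h-\tilde h)'H(h-\tilde h)-\tfrac12\tilde h'H\tilde h+o(|h|^2).$$

The left side is at least as large at $\hat h$ as at $\tilde h$. Hence $|\hat h-\tilde h|^2=o(|\hat h|^2+|\tilde h|^2)$, and so $\hat h=\tilde h+o(|\tilde h|)$. By the central limit theorem, $\sqrt L\,\tilde h$ has the stated limit.

Q.E.D.

## Appendix. Failure of Consistency without Domination

We give a model satisfying Rust's (A1),...,(A30) in which the estimators based on $\ell^f$ and $\ell^1$ are inconsistent. For $\ell^1$ we read the nonsingularity in (A30) as referring to the $\theta_3$ block, since otherwise it could never hold. The use of narrow spikes follows Bahadur (1958) and Ferguson (1982).

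Let $\theta=(\beta,\tau)\in[1/4,3/4]^4$, where $\tau=\theta_3\in\mathbb R^3$ and there is no $\theta_1$ or $\theta_2$. Let $\theta^*$ be the center of this cube.

For $k=2,3,\dots$ choose disjoint closed balls $D_k\subset(5/8,3/4)^3$ of radius $\delta k^{-2/5}$. For small $\delta$ they can be placed one after another: each new center need only avoid the doubles of the earlier balls and a thin boundary layer, and $\sum k^{-6/5}<\infty$. Let $\varphi_k$ be a rescaled copy of one smooth bump function, with values in $[0,1]$, supported in $D_k$ and equal to 1 at its center. Let $w(k)$ be the probability distribution proportional to $k^{-1}(\log k)^{-3/2}$. Define a density relative to $w$ by

$$f(k|\tau)=\frac{1+k^{1/10}\varphi_k(\tau)}{Z(\tau)},\qquad Z(\tau)=1+\sum_k w(k)\,k^{1/10}\varphi_k(\tau).$$

The terms of this sum have disjoint supports, and their $C^2$ norms are $O(k^{-1+1/10+4/5})$, which tends to zero. So $Z$ is bounded and $C^2$, and $\tau\mapsto f(\cdot|\tau)$ is $C^2$ as a map into $L^1(w)$.

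The observed state is $x=(k,a_1,a_2,a_3,b)$, with the last four coordinates in $\{0,1\}$. The measure $\mu$ is $w$ times counting measure. There are five alternatives, $u(x,i)=b$, and the shocks are i.i.d. standard extreme value. Put $\tau_4=1/4$ and $\tau_5=3/4$. After choice $i$ the coordinates of the next state are independent: $k$ has density $f(\cdot|\tau)$, each $a_j$ equals 1 with probability $\tau_j$, and $b$ equals 1 with probability $\tau_i$. Substitution in (4) shows that $EV_\theta(x,i)$ is $\tau_i$ plus a constant, so $P(i|x,\theta)$ is proportional to $e^{\beta\tau_i}$.

Rust's assumptions hold for the following reasons.

- *Identification and rank, (A24) and (A30).* The log odds $\beta(\tau_i-\tau_4)$ determine $\theta$ and have a nonsingular Jacobian. The coordinates $a_j$ identify $\tau$ with nonsingular information. Near $\theta^*$ we have $f\equiv1$, so there the likelihood is that of a smooth finite model.
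- *Moments, (A23) and (A26).* A fixed $\tau$ lies in at most one ball. So at each fixed $\tau$, $\log p$ and its first two derivatives are bounded functions of the data.
- *The remaining assumptions.* The state space is discrete, $\Theta$ is compact, $u$ is bounded and the shocks are integrable. The surplus $G$ is a log-sum-exp function up to a constant, so its derivatives of each positive order are bounded. The density $p$ is positive and $C^2$ in $\tau$, both pointwise and in $L^1(\mu)$, and depends on $(x,i)$ only through $i$.

Observe one transition for each of $L$ agents, and let $k^*$ be the largest new value of $k$. These values are i.i.d. with law $w$, and $w\{k>y\}\ge c\,(\log y)^{-1/2}$ for some $c>0$ and all large $y$. Hence

$$\Pr\{\log k^*\le L^{3/2}\}\le(1-cL^{-3/4})^L\to0 .$$

When $\tau$ is the center of $D_{k^*}$, the sample log likelihood is at least $\tfrac1{10}\log k^*-c'L$ for a constant $c'$. This is positive with probability tending to one. When $\tau$ lies outside all the balls, the log likelihood is at most zero. Therefore $\hat\tau\in(5/8,3/4)^3$ with probability tending to one, although $\tau^*=(1/2,1/2,1/2)$.
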